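# Short Proofs of Convergence to Nash in Network Games with Continuous Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we revisit the payoff-based learning process of Bervoets, Bravo and Faure. Their main theorem says that, in ordinal potential games, the process approaches the stationary points of its mean dynamics, and converges to a Nash equilibrium when these points are isolated. We derive it from one change of variables and the mean value theorem. The proof uses no chain recurrence, no Sard theorem and no martingale theory, and a $C^1$ potential is enough. We also give an elementary proof of their second convergence theorem, on games with strategic complements. It shows that neither analytic payoffs nor a non-bipartite network are needed.

## 1 Introduction

In this paper we consider agents who choose actions on a half-line and observe nothing but their own payoffs. Bervoets, Bravo and Faure (2016), henceforth BBF, proposed a learning rule for such agents: try a small random deviation, then move in proportion to the resulting gain. Their main result (their Theorem 4) is almost sure convergence in ordinal potential games. They also obtain almost sure convergence to a stable equilibrium under strategic complements (their Theorem 7). We prove both, without using any of their lemmas.

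Our starting point is that the noise is a combination of coin tosses with slowly varying coefficients. After taking logarithms of the actions, an explicit correction removes it and leaves a summable error. Up to this error, the potential increases at every step. The same formula shows that an agent who would gain from a higher action cannot converge to zero. These two observations prove the main theorem.

For strategic complements we add a third one. Changing the tosses of a single late round is unlikely to have much effect on the limit set. Yet, unless the process converges to a stable equilibrium, such a change can move the limit set by a fixed amount.

### Related Literature

BBF prove their Theorem 4 in four stages: the limit set theorem of Benaïm (1999), his results on Lyapunov functions and chain transitive sets, Sard's theorem on each face of the orthant, and a supermartingale argument against non-Nash limits. The revised version (Bervoets et al., 2018) also relies on stochastic approximation theory.

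A more direct classical route expands the potential to second order and applies martingale convergence (Robbins and Siegmund, 1971; Bertsekas and Tsitsiklis, 2000). It asks for a potential with Lipschitz gradient, requires a localization here, and leaves the non-Nash limits to a separate argument. We avoid all three, but we borrow its last step, which passes from a convergent series to the stationarity of limit points.

Correcting a recursion by the tail of its noise is the perturbed state technique of Kushner and Yin (2003). Qiu et al. (2026) use a related pathwise change of variables to exclude unstable limits when the initial condition has a density. Our treatment of the boundary follows the idea by which Mertikopoulos and Zhou (2019) show that limits of dual averaging are equilibria.

BBF deduce their Theorem 7 from Benaïm and Faure (2012). That work combines the description of chain transitive sets in Hirsch (1999) and Benaïm (2000), Tereščák's smoothness theorem for invariant hypersurfaces, a non-convergence theorem for normally hyperbolic sets, and Jiang's theorem on analytic systems. We need only Perron's theorem on positive matrices and elementary estimates. The alternative between convergence and separation of ordered orbits is modeled on Poláčik (1989) and Poláčik and Tereščák (1992), and Lemma 5 is a form of the classical contraction property of positive matrices (Birkhoff, 1957). Bipartite networks, which our proof covers, remain a possible exception in Bervoets et al. (2018).

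Section 2 recalls the model and Section 3 gives the general tools. Sections 4 and 5 treat the two classes of games. The proofs are collected in the appendix.

## 2 The model

### The Game

There are $N$ players. Action profiles lie in $X=[0,+\infty[^N$ and player $i$ has payoff $u_i:X\to\mathbb R$. We write $\partial_k=\partial/\partial x_k$ and $g_i=\partial_iu_i$. The maximum norm is denoted by $|\cdot|$, and $\exp$ and $\log$ act coordinatewise.

**Hypothesis 1** *Each $u_i$ is concave in $x_i$, its gradient is Lipschitz on bounded sets, and $|u_i(x)-u_i(x')|\le|x-x'|$.*

The last condition is BBF's normalization. They take payoffs to be twice differentiable, and the second condition is the form in which their Taylor expansion uses this. The network of interactions is arbitrary.

### The Learning Process

Let $\omega=(\epsilon_n^i)_{n\ge1,\,i\le N}$ be independent fair signs. We number the rounds so that the exploration step in round $n$ is $1/n$. The process is

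$$x^i_{n+1}=x^i_n\Big(1+\epsilon^i_n\big[u_i(x_n+\epsilon_n/n)-u_i(x_n)\big]\Big),\qquad n\ge n_0. \tag{1}$$

As in BBF, the starting point is chosen so that all actions stay positive whatever the signs. Since $(n-1)x_n^i$ is nondecreasing, it suffices that $(n_0-1)x^i_{n_0}>1$ for all $i$. We set $z_n=\log x_n$ and denote by $\mathcal L$ the set of limit points of $(x_n)$.

**Remark 1** *The convergence theorems concern the event $\mathcal B=\{\sup_n|x_n|<\infty\}$. This is BBF's convention: it appears in their Theorem 7 and their appendix, and is stated for all results in footnote 8 of Bervoets et al. (2018). Convergence to Nash fails without it, since a single player with payoff and potential $\log(2+x)$ has one stationary point and no equilibrium.*

### Stability concepts

Let $G_i(x)=x_ig_i(x)$ and $Z(G)=\{x\in X:G(x)=0\}$. By concavity, the set of Nash equilibria is

$$NE=\{x\in Z(G):\ g_i(x)\le0\text{ for all }i\}. \tag{2}$$

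As in BBF's Theorem 7, a zero $x$ is called *stable* if no eigenvalue of $DG(x)$ has positive real part.

## 3 General results

We call $\omega$ *balanced* if, for all $i\ne k$, the series

$$s_n^{ik}=\sum_{m\ge n}\frac{\epsilon^i_m\epsilon^k_m}{m}$$

converges and $s_n^{ik}=O(n^{-1/3})$. This property does not involve the game.

**Lemma 1** *Almost every $\omega$ is balanced.*

The next lemma removes the noise. Constants in $O(\cdot)$ may depend on $\omega$.

**Lemma 2** *Let $\omega\in\mathcal B$ be balanced, and put $y_n^i=z_n^i+\sum_{k\ne i}s_n^{ik}\,\partial_ku_i(x_n)$. Then*

$$y_n-z_n=O(n^{-1/3}),\qquad y_{n+1}-y_n=\frac{g(x_n)}{n}+O(n^{-4/3}). \tag{3}$$

The last tool is used only in Section 5. For $\sigma\in\{-1,1\}^N$, let $\omega^{n,\sigma}$ be the sequence $\omega$ with $\epsilon_n$ replaced by $\sigma$.

**Lemma 3** *Let $Y(\omega)$ be a random variable with values in a separable metric space. For each $\sigma$, $Y(\omega^{n,\sigma})\to Y(\omega)$ in probability as $n\to\infty$.*

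## 4 Ordinal Potential Games

### 4.1 Definitions

**Definition 1** *A differentiable function $P:X\to\mathbb R$ is an ordinal potential if $\partial_iP(x)$ and $g_i(x)$ have the same sign, in $\{-1,0,1\}$, for all $i$ and $x$.*

For such a function,

$$W(x):=\sum_ix_i\,g_i(x)\,\partial_iP(x)$$

is nonnegative and vanishes exactly on $Z(G)$.

### 4.2 Results

**Theorem 1** *Suppose that the game has a $C^1$ ordinal potential. For every balanced $\omega\in\mathcal B$, and hence almost surely on $\mathcal B$:*

*a) $\mathcal L\subset Z(G)$;*

*b) if the points of $Z(G)$ are isolated, then $(x_n)$ converges to a Nash equilibrium.*

This is BBF's Theorem 4. Their part a) asks for enough derivatives to apply Sard's theorem, whereas one derivative suffices here.

**Remark 2** *BBF introduce their theorem for a $C^1$ potential, although their definition only asks for differentiability. For completeness, we check in the appendix that b) also holds under this weaker reading.*

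## 5 Games with strategic complements

The game has *strategic complements* if $\partial_kg_i\ge0$ for $k\ne i$. It has *symmetric externalities* if $\partial_ku_i(x)$ and $\partial_iu_k(x)$ always have the same sign, in $\{-1,0,1\}$. We keep BBF's two further hypotheses.

**Hypothesis 2** *$g_i(0)>0$ for every $i$.*

**Hypothesis 3** *At every interior point of $X$, the matrix $DG$ is irreducible.*

**Theorem 2** *Suppose that the game has $C^3$ payoffs, strategic complements and symmetric externalities, and satisfies Hypotheses 2 and 3. Then, almost surely on $\mathcal B$, $(x_n)$ converges to a stable interior Nash equilibrium.*

This contains BBF's Theorem 7, which also assumes analytic payoffs and a non-bipartite network. They use the latter to make the noise act in every direction. Under complements, we only need it to act on one weighted average of the log-actions, whose weights are all positive. Externalities of equal sign cannot cancel in such an average. Where all externalities vanish, the second order terms of (1) take over.

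## 6 Conclusion

For this learning rule, convergence in ordinal potential games is a deterministic consequence of one estimate on coin tosses. The selection of stable equilibria requires, in addition, that a single late round has little influence. Our proofs exploit the step size and the explicit form of the noise, so they do not replace the general theory for other algorithms.

## Appendix

### A.1 Proof of results of Section 3

**Proof of Lemma 1.** For $i\ne k$, $S_n=\sum_{m\le n}\epsilon^i_m\epsilon^k_m$ is a sum of independent fair signs. Hoeffding's (1963) inequality, $\mathbb P(|S_n|>t)\le2e^{-t^2/2n}$, and the Borel–Cantelli lemma give $S_n=O(n^{2/3})$ almost surely. Summing by parts,

$$s_n^{ik}=-\frac{S_{n-1}}n+\sum_{m\ge n}\frac{S_m}{m(m+1)}=O(n^{-1/3}).\qquad\blacksquare$$

**Proof of Lemma 2.** The first estimate is immediate. By (1) and Taylor's formula, $x_{n+1}-x_n=O(1/n)$ and

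$$z^i_{n+1}-z^i_n=\frac{g_i(x_n)}n+\sum_{k\ne i}\frac{\epsilon_n^i\epsilon_n^k}{n}\,\partial_ku_i(x_n)+O(n^{-2}).$$

Since $\epsilon_n^i\epsilon_n^k/n=s^{ik}_n-s^{ik}_{n+1}$, this becomes

$$y^i_{n+1}-y^i_n=\frac{g_i(x_n)}n+\sum_{k\ne i}s^{ik}_{n+1}\big[\partial_ku_i(x_{n+1})-\partial_ku_i(x_n)\big]+O(n^{-2}). \tag{4}$$

Each bracket is $O(1/n)$. ∎

**Proof of Lemma 3.** Fix $\delta>0$. Approximate $Y$ by a variable with finitely many values, and the level sets of the latter by cylinders. This gives $Y'$, depending on finitely many rounds, such that $E=\{d(Y,Y')>\delta\}$ has probability at most $\delta$. The law of $\omega^{n,\sigma}$ is $\mathbb P(\cdot\mid\epsilon_n=\sigma)$, so $\mathbb P(\omega^{n,\sigma}\in E)\le2^N\delta$. For large $n$ we have $Y'(\omega^{n,\sigma})=Y'(\omega)$, and therefore

$$\mathbb P\big(d(Y(\omega^{n,\sigma}),Y(\omega))>2\delta\big)\le(1+2^N)\delta.\qquad\blacksquare$$

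### A.2 Proof of results of Section 4

**Proof of Theorem 1.**

*Part a).* Apply the mean value theorem to $P\circ\exp$ on the segment $[y_n,y_{n+1}]$, and call the intermediate point $\log\zeta_n$. By (3), $\zeta_n=x_n+O(n^{-1/3})$, so $y_{n+1}-y_n=g(\zeta_n)/n+O(n^{-4/3})$. Hence

$$P(e^{y_{n+1}})-P(e^{y_n})=\sum_i\zeta_n^i\,\partial_iP(\zeta_n)\,(y^i_{n+1}-y^i_n)=\frac{W(\zeta_n)}n+O(n^{-4/3}).$$

The sequence $P(e^{y_n})$ is bounded and $W\ge0$. Thus $\sum_nW(\zeta_n)/n<\infty$.

Suppose that $W(p)>0$ for some $p\in\mathcal L$. The steps of $(x_n)$ are $O(1/n)$ and $W$ is continuous. So there is $\eta>0$ such that, whenever $n$ is large and $|x_n-p|<\eta$, we have $W(\zeta_m)\ge W(p)/2$ for $n\le m\le(1+\eta)n$. These indices contribute at least $\frac12W(p)\log(1+\eta)$ to the series. This happens for arbitrarily large $n$, which contradicts its convergence.

*Part b).* The compact set $\mathcal L\subset Z(G)$ is now finite. As $x_{n+1}-x_n\to0$, the sequence converges to some $p\in Z(G)$. If $g_i(p)>0$, then (3) gives $y^i_n\to+\infty$, hence $x^i_n\to+\infty$, which is absurd. So $p\in NE$ by (2). ∎

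**Proof of Remark 2.** Only convergence to a zero has to be checked, and the classical invariance argument gives it. Let $\bar x$ be the piecewise affine path with $\bar x(\log n)=e^{y_n}$. By (3), $\dot{\bar x}=G(\bar x)+o(1)$. By Arzelà–Ascoli, any shifts $\bar x(t_k+\cdot)$ with $t_k\to\infty$ have a subsequence converging locally uniformly to a solution $\mathbb R\to\mathcal L$ of $\dot x=G(x)$. Along any solution, $P$ has derivative $W$. A minimizer $p$ of $P$ on $\mathcal L$ is therefore a zero.

Suppose that $\bar x$ does not converge to $p$. Take a closed ball $B$ around $p$ which contains no other zero and which $\bar x$ leaves at arbitrarily large times. Let $t_k\to\infty$ with $\bar x(t_k)\to p$, and let $\tau_k$ be the last time before $t_k$ spent on $\partial B$. Along a subsequence, $\bar x(\tau_k+\cdot)$ tends to a solution $\chi$ with $\chi(0)\in\partial B$. By uniqueness of solutions $\chi$ never reaches $p$, so $t_k-\tau_k\to\infty$ and $\chi(t)\in B$ for $t\ge0$. Now $P\circ\chi$ increases to a limit $v>P(\chi(0))\ge P(p)$. Any limit of forward shifts of $\chi$ is a solution in $B$ along which $P=v$. It consists of zeroes other than $p$, a contradiction. ∎

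### A.3 Proof of results of Section 5

We write $\mathbf 1=(1,\dots,1)$, and use $\gg$ for strict inequality in every entry.

Let $F(z)=g(e^z)$. This field is bounded and $C^2$, and we denote its flow by $\varphi_t$. The matrix $DF$ is irreducible with nonnegative off-diagonal entries, so $D\varphi_t(z)\gg0$ for $t>0$ (Hirsch, 1985). Indeed, on a bounded time interval, choose $\beta$ with $DF(\varphi_t(z))+\beta I\ge0$. Then $e^{\beta t}D\varphi_t(z)$ is entrywise nondecreasing, and for small $t>0$ it dominates the matrix exponential of $\frac t2(DF(z)+\beta I)$, which is positive.

Define

$$T_n^\sigma(z)_i=z_i+\log\Big(1+\sigma_i\big[u_i(e^z+\sigma/n)-u_i(e^z)\big]\Big),\qquad \Phi_{n,m}=T_{m-1}^{\epsilon_{m-1}}\circ\dots\circ T_n^{\epsilon_n},$$

so that $z_m=\Phi_{n,m}(z_n)$. On a given compact set, $T_n^\sigma$ is defined for large $n$ and moves points by at most $2/n$.

**Lemma 4** *Let $\omega$ be balanced, $K\subset\mathbb R^N$ compact and $\lambda>1$. Then $\Phi_{n,m}-\varphi_{\log(m/n)}$ and its derivative are $O(n^{-1/3})$ on $K$, uniformly for $n\le m\le\lambda n$.*

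**Proof.** For $z\in K$ and $n\le l\le\lambda n$, the points $\Phi_{n,l}(z)$ stay in a fixed compact set. There $DT_l^\sigma=I+O(1/l)$, so $D\Phi_{n,l}(z)$ is bounded. Put

$$H_l(z)_i=z_i+\sum_{k\ne i}s_l^{ik}\,\partial_ku_i(e^z).$$

On compact sets, $H_l-\mathrm{id}=O(l^{-1/3})$ in $C^1$ norm. Read (4) as an identity between functions of the current log-profile. Since payoffs are $C^3$, its brackets are $O(1/l)$ and its remainder is $O(l^{-2})$ in $C^1$ norm. Thus $H_{l+1}\circ T_l^{\epsilon_l}=H_l+F/l+O(l^{-4/3})$ in that norm.

It follows that $\hat y_l=H_l(\Phi_{n,l}(z))$ and its Jacobian $Q_l$ satisfy

$$\hat y_{l+1}=\hat y_l+\tfrac1lF(\hat y_l)+O(l^{-4/3}),\qquad Q_{l+1}=Q_l+\tfrac1lDF(\hat y_l)Q_l+O(l^{-4/3}).$$

By Taylor's formula, $(\varphi_t(z),D\varphi_t(z))$ at $t=\log(l/n)$ satisfies the same recursions. The distance $e_l$ between the two pairs therefore obeys $e_n=O(n^{-1/3})$ and $e_{l+1}\le(1+C/l)e_l+Cl^{-4/3}$. Hence $e_m=O(n^{-1/3})$. Removing $H_m$ costs another $O(n^{-1/3})$. ∎

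For $\xi\in\mathbb R^N$ and $v\gg0$, put

$$\|\xi\|_v=\max_i|\xi_i|/v_i,\qquad a(\xi)=\max\{0,\ \min_i\xi_i,\ -\max_i\xi_i\}.$$

Thus $a(\xi)>0$ exactly when $\xi\gg0$ or $\xi\ll0$. Given $c\in\,]0,1[$, let

$$\mathcal C=\{v\gg0:\min_iv_i\ge c^2\max_iv_i\},\qquad\theta=1-c^4/N.$$

**Lemma 5** *Let $M$ be a matrix with entries in $[c,1/c]$. Then $Mv\in\mathcal C$ for every $v\gg0$. Moreover, for $v\in\mathcal C$,*

$$\|M\xi\|_{Mv}\le\theta\|\xi\|_v+a(\xi)/\min_iv_i.$$

**Proof.** Every entry of $Mv$ lies between $c\sum_kv_k$ and $c^{-1}\sum_kv_k$, which gives the first claim. The ratio $(M\xi)_i/(Mv)_i$ is an average of the ratios $\xi_k/v_k$, with weights $M_{ik}v_k/(Mv)_i\ge c^4/N$. All these ratios are at most $\|\xi\|_v$, and one is at most $a(\xi)/\min_iv_i$. This gives the upper bound. For the lower bound, replace $\xi$ by $-\xi$. ∎

**Proof of Theorem 2.**

*Step 0: set-up.* By Hypothesis 2 and complementarity, there is $\alpha>0$ such that $g_i(x)\ge\alpha$ whenever $x_i\le\alpha$. For balanced $\omega\in\mathcal B$, (3) then gives $y^i_{n+1}\ge\min\{y^i_n,\log\alpha-1\}$ for large $n$. So $R:=\sup_n|z_n|$ is finite.

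Let $p_j=z_{2^j}$ and let $\Lambda$ be the limit set of $(p_j)$. Apply Lemma 3 to $Y=(R,\Lambda)$, using the Hausdorff distance for $\Lambda$ and giving $Y$ an isolated extra value when $R=\infty$. A diagonal extraction yields an infinite set $J\subset\mathbb N$ such that, almost surely,

$$Y(\omega^{\rho2^j,\sigma})\to Y(\omega)\quad\text{as }j\to\infty\text{ in }J,\ \text{ for all }\sigma\text{ and all dyadic rationals }\rho\ge1. \tag{5}$$

Fix a balanced $\omega\in\mathcal B$ satisfying (5). The rest of the proof is deterministic.

Let $K=[-R-1,R+1]^N$, $\Phi=\varphi_{\log2}$ and $\Phi_j=\Phi_{2^j,2^{j+1}}$. By Lemma 4 there are $c\in\,]0,1[$, $j_0$ and $r_j=C2^{-j/3}$ such that, on $K$ and for $j\ge j_0$, we have $|\Phi_j-\Phi|\le r_j$ and the entries of $D\Phi$ and $D\Phi_j$ lie in $[c,1/c]$. In particular, $\Phi$ preserves order on $K$ and $\Phi(\Lambda)\subset\Lambda$.

*Step 1: the increments $\delta_j=p_{j+1}-p_j$ satisfy $\sum_ja(\delta_j)<\infty$.*

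Suppose that $j\ge j_0$, $\delta_j\gg0$ and $a(\delta_j)\ge2r_j$. If $l\ge j$ and $p_l\ge p_j$, then

$$p_{l+1}\ge\Phi(p_j)-r_j\mathbf 1\ge p_j+(a(\delta_j)-2r_j)\mathbf 1.$$

By induction this holds for all $l\ge j$. So the bounded nondecreasing sequence $b_j=\inf_{l\ge j}p_l^1$ satisfies $a(\delta_j)\le b_{j+1}-b_j+2r_j$. This inequality is trivial if $a(\delta_j)<2r_j$. Sum it over the indices with $\delta_j\gg0$, and argue symmetrically for $\delta_j\ll0$.

*Step 2: the conclusion holds if $\Lambda$ contains a zero $p$ of $F$ at which $M=D\Phi(p)$ has spectral radius $\mu\le1$.*

By Perron's theorem, $Mh=\mu h$ for some $h\gg0$. Lemma 5 gives $h\in\mathcal C$ and $\|M\xi\|_h\le\theta\|\xi\|_h+a(\xi)/\min_ih_i$. Also $\delta_{j+1}=\Phi(p_{j+1})-\Phi(p_j)+O(r_j)$. Fix $\theta'\in\,]\theta,1[$. By Step 1 and the continuity of $D\Phi$, there are a ball $B$ around $p$ and a summable sequence $e_j\ge0$ such that

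$$\|\delta_{j+1}\|_h\le\theta'\|\delta_j\|_h+e_j\qquad\text{whenever }p_j,p_{j+1}\in B.$$

As long as $p_j,\dots,p_l\in B$, summation gives

$$\|p_{l+1}-p_j\|_h\le\frac{\|\delta_j\|_h+\sum_{m\ge j}e_m}{1-\theta'}.$$

Along a subsequence with $p_j\to p$, we have $\delta_j\to\Phi(p)-p=0$, so the right side tends to zero. By induction on $l$, the sequence eventually stays in $B$, and the same bound shows that it converges to $p$. By Lemma 4, $z_n\to p$.

The point $x^*=e^p$ satisfies $g(x^*)=0$, so it is an interior equilibrium. The matrix $DG(x^*)=\mathrm{diag}(x^*)Dg(x^*)$ is similar to $DF(p)=Dg(x^*)\mathrm{diag}(x^*)$, and $M=e^{(\log2)DF(p)}$. Since $\mu\le1$, $x^*$ is stable.

**From now on we assume that $\Lambda$ contains no such zero, and derive a contradiction.**

*Step 3: for every $q\in\Lambda$, the sequence $v_l=D\Phi^l(q)\mathbf 1\in\mathcal C$ is unbounded.* Here $\Phi^l$ is the $l$-th iterate.

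We have $F(\varphi_t(z))=D\varphi_t(z)F(z)$, hence

$$\Phi(z)-z=\int_0^{\log2}D\varphi_t(z)F(z)\,dt. \tag{6}$$

By Step 1, $a(\Phi(z)-z)=0$ on $\Lambda$. By (6), $a(F(z))=0$ on $\Lambda$ as well. Lemma 5 then gives $\|F(\Phi^l(q))\|_{v_l}\le\theta^l|F(q)|$.

If $(v_l)$ were bounded, $F(\Phi^l(q))$ would decay geometrically. By (6), $\Phi^l(q)$ would converge to a zero $p\in\Lambda$. The spectral radius of $D\Phi(p)$ exceeds $1$, so its Perron vector $h$ would satisfy $D\Phi(\Phi^l(q))h\ge\mu'h$ for some $\mu'>1$ and all large $l$. This makes $(v_l)$ unbounded after all.

*Step 4: ordered orbits separate.* We claim that there are $\eta,\eta'>0$ with the following property. Let $(p'_j)$ and $(p''_j)$ be orbits of the maps $\Phi_j$, from some index $j_1\ge j_0$ on, which stay in $K$. If $p''_{j_1}\gg p'_{j_1}$ and all limit points of $(p'_j)$ are within $\eta$ of $\Lambda$, then $p''_j\ge p'_j+\eta'\mathbf 1$ for all large $j$.

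Put $d_j=p''_j-p'_j$ and $m_j=\min_id^i_j$. Then $d_{j+1}=M_jd_j$, where $M_j$ is the average of $D\Phi_j$ over $[p'_j,p''_j]$. So $m_{j+1}\ge cm_j>0$, and $d_j\in\mathcal C$ for $j>j_1$.

By Step 3, each $q\in\Lambda$ has an $l$ with $D\Phi^l(q)\mathbf 1\gg2\cdot\mathbf 1$. Since $\Phi_j\to\Phi$ in $C^1(K)$, we also have $M_{j+l-1}\cdots M_j\mathbf 1\ge2\cdot\mathbf 1$ when $j$ is large and $p'_j,p''_j$ are close to $q$. Compactness of $\Lambda$ gives $\eta$ and $L$, independent of the orbits, such that for large $j$

$$\mathrm{dist}(p'_j,\Lambda)\le2\eta\ \text{ and }\ |d_j|\le\eta\quad\Longrightarrow\quad m_{j+l}\ge2m_j\ \text{ for some }1\le l\le L.$$

For large $j$, the left side holds as soon as $m_j\le c^2\eta$. Follow the sequence by such a doubling move when $m_j\le c^2\eta$, and by a single step otherwise. At the visited indices, eventually $m_j\ge c^3\eta$. These indices are at most $L$ apart, so $\eta'=c^{L+3}\eta$ works.

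*Step 5: one round can create an ordered difference.*

Let $q$ be a limit point of $(p_j)_{j\in J}$, let $q_t=\varphi_t(q)$, and take $v_l$ as in Step 3. Along a subsequence of indices $l$, the probability vectors $D\Phi^l(q)^{\top}\mathbf 1/\langle\mathbf 1,v_l\rangle$ converge to some $w_0$. For $t\ge0$, define $w_t$ by $D\varphi_t(q)^{\top}w_t=w_0$. Then

$$\dot w_t=-DF(q_t)^{\top}w_t,\qquad\langle w_{l\log2},v_l\rangle=1. \tag{7}$$

Along the same subsequence, for any $\xi\in\mathbb R^N$,

$$\langle w_t,\xi\rangle=\lim_l\frac{\langle\mathbf 1,\xi^{(l)}\rangle}{\langle\mathbf 1,v_l\rangle},\qquad\text{where }\xi^{(l)}=D\varphi_{l\log2-t}(q_t)\,\xi.$$

This has two consequences. First, the nonzero vectors $w_t$ are nonnegative, and so $w_t=D\varphi_1(q_t)^{\top}w_{t+1}\gg0$. Second,

$$\langle w_t,\xi\rangle\ne0\quad\Longrightarrow\quad a(\xi^{(l)})>0\ \text{ for some }l>t/\log2, \tag{8}$$

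since otherwise Lemma 5 gives $\|\xi^{(l)}\|_{v_l}\to0$.

Now put $x=e^{q_t}$. By Taylor's formula, as $n\to\infty$ and $z\to q_t$,

$$n\,(T_n^\sigma-T_n^{\sigma'})(z)\to U(\sigma)-U(\sigma'),\qquad n^2\,(T_n^\sigma-T_n^{-\sigma})(z)\to V(\sigma), \tag{9}$$

where $U_i(\sigma)=\sigma_i\sum_k\sigma_k\partial_ku_i(x)$ and $V_i(\sigma)=\sigma_i\,\sigma^{\top}D^2u_i(x)\,\sigma$.

We claim that, for some $t=\log\rho$ with $\rho\ge1$ a dyadic rational, one of the limits in (9) is not orthogonal to $w_t$. Suppose the contrary, fix such a $t$, and write $w=w_t$.

Since $\langle w,U(\sigma)\rangle$ does not depend on $\sigma$, the coefficient of $\sigma_i\sigma_k$ vanishes:

$$w_i\,\partial_ku_i(x)+w_k\,\partial_iu_k(x)=0\qquad(i\ne k).$$

As $w\gg0$ and externalities are symmetric, all externalities vanish at $x$. If we raise $x_i$, then $\partial_ku_i$ remains nonnegative, by complementarity. So does $\partial_iu_k$, by symmetry. Hence $\partial_i^2u_k(x)\ge0$ for $i\ne k$.

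Next, averaging $\sigma_k\langle w,V(\sigma)\rangle=0$ over $\sigma$ gives

$$0=w_k\sum_i\partial_i^2u_k(x)+2\sum_{i\ne k}w_i\,\partial_kg_i(x)\ \ge\ \sum_iw_i\,\partial_kg_i(x)=\frac{(DF(q_t)^{\top}w)_k}{x_k}.$$

By (7), $\dot w_t\ge0$ on a dense set of times, hence for all $t\ge0$. Then $\langle w_0,v_l\rangle\le1$ for all $l$. Since $w_0\gg0$, this contradicts Step 3 and proves the claim.

*Step 6: conclusion.* Take $\rho$ and a limit $\xi$ given by the claim. Say that $\xi$ comes from the pair $\sigma,\sigma'$ with scaling $n^\kappa$, $\kappa\in\{1,2\}$. By (8), after exchanging $\sigma$ and $\sigma'$ if necessary, $\xi^{(l)}\gg0$ for some $l$ with $2^l>\rho$.

Let $j\to\infty$ in $J$ with $p_j\to q$, and put $n=\rho2^j$. By Lemma 4, $z_n\to q_{\log\rho}$. Let $p''$ and $p'$ be the log-profiles generated by $\omega^{n,\sigma}$ and $\omega^{n,\sigma'}$, sampled at powers of two. Both sequences of signs agree with $\omega$ outside round $n$. So (9) and the derivative estimate of Lemma 4 give, for large $j$,

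$$p''_{j+l}-p'_{j+l}=\Phi_{n+1,2^{j+l}}(T^\sigma_nz_n)-\Phi_{n+1,2^{j+l}}(T^{\sigma'}_nz_n)=n^{-\kappa}\big(\xi^{(l)}+o(1)\big)\gg0.$$

From index $j+l$ on, $p'$ and $p''$ follow the same maps as $p$. By (5), for large $j$ they stay in $K$, and their limit sets $\Lambda'$ and $\Lambda''$ are within Hausdorff distance $\min\{\eta,\eta'/3\}$ of $\Lambda$. The largest first coordinates on $\Lambda'$ and $\Lambda''$ thus differ by at most $2\eta'/3$. By Step 4 they differ by at least $\eta'$. This contradiction shows that Step 2 applies. ∎

## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités*, 33:1–68.

Benaïm, M. (2000). Convergence with probability one of stochastic approximation algorithms whose average is cooperative. *Nonlinearity*, 13:601–616.

Benaïm, M. and Faure, M. (2012). Stochastic approximation, cooperative dynamics and supermodular games. *Annals of Applied Probability*, 22:2133–2164.

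Bertsekas, D. and Tsitsiklis, J. (2000). Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10:627–642.

Bervoets, S., Bravo, M., and Faure, M. (2016). Learning and convergence to Nash in network games with continuous action set. Preliminary draft.

Bervoets, S., Bravo, M., and Faure, M. (2018). Learning with minimal information in continuous games. arXiv:1806.11506.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227.

Hirsch, M. (1985). Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere. *SIAM Journal on Mathematical Analysis*, 16:423–439.

Hirsch, M. (1999). Chain transitive sets for smooth strongly monotone dynamical systems. *Dynamics of Continuous, Discrete and Impulsive Systems*, 5:529–544.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

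Kushner, H. and Yin, G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.

Mertikopoulos, P. and Zhou, Z. (2019). Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173:465–507.

Poláčik, P. (1989). Convergence in smooth strongly monotone flows defined by semilinear parabolic equations. *Journal of Differential Equations*, 79:89–110.

Poláčik, P. and Tereščák, I. (1992). Convergence to cycles as a typical asymptotic behavior in smooth strongly monotone discrete-time dynamical systems. *Archive for Rational Mechanics and Analysis*, 116:339–360.

Qiu, J., Ma, B., Milzarek, A., and Zhang, J. (2026). Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework. arXiv:2608.03001.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pages 233–257. Academic Press.
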